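# Asymptotically exact sequential approximations for probit regression in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-factorized variational Bayes recovers the posterior of a probit model when the number of predictors $p$ diverges and the sample size $n$ is fixed. Gaussian approximations recover it when $n$ is much larger than $p^2$. We construct a single approximation that is asymptotically exact in both regimes and in all those between them. It retains the exact law of the coefficients given the augmented data. It describes the augmented data by $n$ univariate truncated normals, each with parameters computed deterministically from the preceding coordinates. Suppose that the predictors are Gaussian with arbitrary unknown mean and covariance, that the linear predictor has bounded prior variance, and that linear classifiers have error bounded away from zero. We prove that the Kullback–Leibler divergence from the whole posterior, in both directions, is then at most $(\log n)^C/n$, whatever the value of $p$. A similar bound holds for arbitrarily diffuse priors and arbitrary response mechanisms when the design is well conditioned and $p$ exceeds $n$ by a constant factor. Vanishing error is attainable at a cost per draw of $n^3$ times logarithmic factors, and one draw estimates the marginal likelihood with vanishing relative error.

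*Some key words:* Cavity method; Data augmentation; Gaussian orthant probability; High-dimensional probit regression; Truncated normal distribution; Variational Bayes.

## 1 Introduction

The posterior of a probit model with a Gaussian prior is a unified skew-normal distribution (Durante, 2019). Its only intractable component is the $n$-variate truncated normal law of the augmented data of Albert & Chib (1993). Fasano, Durante & Zanella (2022) replaced this law with a product of univariate truncated normals. They proved that the resulting approximation converges to the posterior in Kullback–Leibler divergence as $p\to\infty$ with $n$ fixed, whereas classical mean-field variational Bayes (Consonni & Marin, 2007) can fail. They left open the case in which $n$ also grows.

That case includes most applications, and the available theory covers it only in part. Gaussian and skewed approximations are known to be exact when $n$ dominates $p^2$ or a higher power of $p$ (Durante, Pozza & Szabó, 2024; Katsevich, 2025). The exactness result of Dehaene & Barthelmé (2018) for expectation-propagation concerns fixed dimension. For larger $p$, Mukherjee, Qiu & Sen (2024) control the mean-field error in the log marginal likelihood to order $o(p)$, and Sáenz & Sur (2026) characterize finite-dimensional posterior marginals when $n/p$ converges. Neither gives a vanishing error for the whole posterior. Gibbs samplers can mix rapidly (Ascolani & Zanella, 2025), but they do not supply a normalized density. The sequential truncated normal proposals of Genz (1992) and Botev (2017) do supply one, but they deteriorate with dimension; see Ridgway (2016) and Botev (2017, §5.3).

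In this article we show that letting each truncated normal factor depend on the preceding augmented data gives asymptotic exactness with no condition linking $n$ and $p$. The algorithm uses neither the covariance of the predictors nor a model for the responses. The theory allows intercepts, strongly correlated predictors and misspecification. To our knowledge, no approximation with an explicit normalized density was known to have this property.

Several ingredients come from earlier work.

- Guiding sequential sampling by message passing goes back at least to Montanari, Ricci-Tersenghi & Semerjian (2007); see also Lindsten, Helske & Vihola (2018).
- Our estimating equations are the mean equations of the adaptive cavity method and of expectation-propagation (Opper & Winther, 2000; Minka, 2001).
- The closest rigorous results concern spin glasses. Huang, Montanari & Pham (2024) sample in total variation by estimating conditional means to Euclidean error $o(1)$, which is also the precision needed here. Li (2026) uses a sequential proposal for the Sherrington–Kirkpatrick model.
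- Our proofs use leave-one-out arguments (Talagrand, 2011; El Karoui et al., 2013). They also use the fact that random projections can be Gaussian to second order (Klartag & Sodin, 2012; Bobkov, Chistyakov & Götze, 2020).

Section 2 presents the approximation, its accuracy and its cost, and Section 3 discusses limitations. Proofs are in the Supplementary Material.

## 2 Sequential approximate inference for probit models

### 2.1 Model formulation and assumptions

Consider the model
$$
\operatorname{pr}(y_i=1\mid\beta)=\Phi(\tilde x_i^\top\beta)\quad(i=1,\dots,n),\qquad \beta\sim N_p(0,\nu^2I).\tag{1}
$$
Let $X$ have rows $x_i=(2y_i-1)\tilde x_i$, let $z\mid\beta\sim N_n(X\beta,I)$, and put $K=I+\nu^2XX^\top$. The posterior is obtained by conditioning on $z>0$. Thus $p(\beta\mid z)$ is Gaussian and $p(z\mid y)=\phi_n(z;K)1(z>0)/p(y)$, where $\phi_n(\cdot\,;K)$ is the $N_n(0,K)$ density.

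We study *sequentially-factorized* densities
$$
q(\beta,z)=p(\beta\mid z)\prod_{k=1}^nq_k(z_k\mid z_{<k}),\qquad q_k(z_k\mid z_{<k})=\frac{\phi_1(z_k-\mu_k;\sigma_k^2)}{\Phi(\mu_k/\sigma_k)}1(z_k>0),\tag{2}
$$
where $\mu_k$ and $\sigma_k$ are functions of $z_{<k}=(z_1,\dots,z_{k-1})$. The partially-factorized solution has this form with constant parameters.

**Assumption 1.** The pairs $(\tilde x_i,y_i)$ are independent and identically distributed, and $\tilde x_i$ is Gaussian, with any mean and any possibly singular covariance.

**Assumption 2.** For a constant $c_0>1$, one of the following holds.

(a) We have $\nu^2E\|\tilde x_i\|^2\le c_0$, and $\operatorname{pr}(x_i^\top\beta<0)\ge1/c_0$ whenever $E(x_i^\top\beta)^2>0$. In this case set $N=n$.

(b) The predictors have mean zero and covariance eigenvalues in $[1/c_0,c_0]$. Moreover, either $n\le(1-1/c_0)p$ or $\max(n/p,\,p\nu^2)\le c_0$. In this case set $N=\max(n,p)$.

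The responses need not follow (1). Case (a) bounds the prior variance of the linear predictor, and places no restriction on $p$ or on the correlations. Its second condition says that every linear classifier has error at least $1/c_0$. This holds, for example, under a probit or logit model of bounded signal strength. Other centred Gaussian priors are covered by transforming the predictors.

Case (b) imposes nothing on the law of $y_i$ given $\tilde x_i$. Its first alternative allows any $\nu$, including the constant prior variance used by Fasano et al. (2022).

### 2.2 Mean equations with unit-specific scales

Define
$$
\lambda(t)=\phi(t)/\Phi(t),\qquad h(t)=t+\lambda(t),\qquad w(t)=\lambda(t)h(t).
$$
A $N(\tau t,\tau^2)$ variable conditioned to be positive has mean $\tau h(t)$ and variance $\tau^2\{1-w(t)\}$.

Let $R$ be a set of units whose $z_j$ have been drawn, and let $F$ be a disjoint set of units for which only $z_j>0$ is known. Put $P=R\cup F$, and let $K_P$ be the corresponding block of $K$. Given scales $\tau_j>0$ for $j\in F$, consider the following equations in $g\in\mathbb R^P$ and $t\in\mathbb R^F$:
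$$
K_Pg=\bar z,\qquad \bar z_j=z_j\ \ (j\in R),\qquad \bar z_j=\tau_jh(t_j),\ \ g_j=\lambda(t_j)/\tau_j\ \ (j\in F).\tag{3}
$$

**Proposition 1.** *System (3) has a unique solution, which is a smooth function of the scales.*

When $F$ contains all units, the choice $\tau_j=1$ gives the fixed-point equations of mean-field variational Bayes. The choice $\tau_j^2=1/(K^{-1})_{jj}$ gives those of the partially-factorized solution. We aim instead at the leave-one-out predictive variance of $z_j$.

Set $v_j=0$ on $R$ and $v_j=\tau_j^2\{1-w(t_j)\}/w(t_j)$ on $F$. For a unit $i\notin P$, the solution of (3) predicts the mean and variance
$$
\hat a_i=K_{iP}\,g,\qquad \Gamma_i=K_{ii}-K_{iP}\{K_P+\operatorname{diag}(v)\}^{-1}K_{Pi}.\tag{4}
$$
Algorithm 1 takes the ratios between the scales as given and determines their common level from one held-out unit.

> **Algorithm 1.** Calibration for $(R,F)$, a target $i\notin P$ and a positive profile $(r_j)_{j\in F}$.
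>
> **[1]** For a trial value $s$, solve (3) with $\tau_j^2=sr_j$ and compute $\Gamma_i$.
>
> **[2]** Bisect on $[K_{ii}-K_{iP}K_P^{-1}K_{Pi},\,K_{ii}]$ until $|\Gamma_i-s|\le s/N$.
>
> **Output:** The level $s$ and the associated solution of (3).

The bisection terminates because $\Gamma_i$ is continuous in $s$ and always lies in the starting interval.

### 2.3 The sequentially-factorized approximation

The $n$ divergences between conditionals add up, so each $(\mu_k,\sigma_k)$ needs an error of $o(n^{-1/2})$. The leave-one-out variances of different units can differ by order $N^{-1/2}$, which matters at this precision. Algorithm 2 estimates their ratios from pilot fits that omit the units concerned. The ratios change slowly and are refreshed once per block, while the level is recalibrated at every step.

> **Algorithm 2.** One draw from $q$, with block length $\ell$.
>
> Split $1,\dots,n$ into consecutive blocks of length $\ell$, the last possibly shorter. For each block $B$ in turn:
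>
> **[1]** For each block $G$ equal to or later than $B$, let $R$ contain the units before $B$ except unit 1, and let $F$ contain the units after $B$ that are not in $G$. Run Algorithm 1 with target 1 and $r_j=1$. From this pilot fit set $\kappa_j=\Gamma_j/\Gamma_1$ for $j\in G$.
>
> **[2]** For each $k\in B$ in turn, run Algorithm 1 with $R=\{1,\dots,k-1\}$, $F=\{k+1,\dots,n\}$, target $k$ and $r_j=\kappa_j/\kappa_k$. Set $\sigma_k^2=s$, let $\mu_k$ be $\hat a_k$ clipped to $[-N\sigma_k,N\sigma_k]$, and draw $z_k$ from $q_k$.
>
> **Output:** The vector $z$, its density $q(z)=\prod_kq_k$, and a draw from $p(\beta\mid z)$.

**Theorem 1.** *Under Assumptions 1–2, for every $\gamma>0$ there is a constant $C=C(c_0,\gamma)$ with the following property. Let $N\ge C$ and $1\le\ell\le n$, and suppose that*
$$
\Delta=(\log N)^C\,n\ell/N^2\le1 .
$$
*Then, with probability at least $1-N^{-\gamma}$ over the data,*
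$$
\mathrm{KL}\{q(\beta,z)\,\|\,p(\beta,z\mid y)\}+\mathrm{KL}\{p(\beta,z\mid y)\,\|\,q(\beta,z)\}\le\Delta .
$$
*The same bound holds for the marginal laws of $\beta$.*

With $\ell=1$, the error in case (a) is $(\log n)^C/n$, uniformly in $p$ and in the covariance of the predictors. For standard Gaussian predictors with $\nu^2=O(1/p)$ and responses as in (a), the two cases together give exactness whenever either $n$ or $p$ diverges. Since $q$ belongs to the family (2), the smallest divergence $\mathrm{KL}(q\|p)$ attainable in that family also vanishes.

**Corollary 1.** *On the event of Theorem 1:*

*(a) the predictive probabilities under $q$ and under the posterior differ by at most $(\Delta/2)^{1/2}$, uniformly over $x_{\rm new}\in\mathbb R^p$;*

*(b) for one draw $z\sim q$, the estimator $\hat p=\phi_n(z;K)/q(z)$ is unbiased for $p(y)$, and*
$$
E_q|\hat p/p(y)-1|\le(2\Delta)^{1/2},\qquad 0\le\log p(y)-E_q\log\hat p\le\Delta .
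$$

Thus a single draw gives an $n$-dimensional orthant probability with vanishing relative error, and the evidence lower bound has vanishing additive error.

To state the cost, we count as one operation each arithmetic step, each evaluation of $\phi$ or $\Phi$, and each univariate normal or truncated normal draw.

**Theorem 2.** *Theorem 1 remains valid when (3) and (4) are computed to precision $N^{-10}$. After an $O(pn^2+n^3)$ pre-computation, Algorithm 2 then takes $O\{np+n^4\ell^{-1}(\log N)^C\}$ operations, with probability at least $1-N^{-\gamma}$ over the data and the draw.*

The choice $\ell=\lceil n/(\log N)^{C+1}\rceil$ gives $\Delta\to0$ at a cost of $np+n^3$ per draw, up to logarithmic factors. For $p\ge n$, this is within logarithmic factors of the pre-computation required by the partially-factorized method.

## 3 Future research directions

The cost in Theorem 2 is paid for every draw, so a rapidly mixing Gibbs sampler is cheaper when only samples are wanted. The logarithmic factors have not been optimized, and we have not assessed finite-sample performance numerically.

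Two theoretical questions remain open. The first is whether Gaussianity of the predictors can be replaced by the moment conditions of Fasano et al. (2022). The second concerns diffuse priors with $n\ge p$, where the Gaussian smoothing used in Lemma S5 disappears.

---

# Supplementary Material

## A Proofs of Propositions, Lemmas, Theorems and Corollaries

### A.1 Conventions and preliminary lemmas

Throughout, $N$ is large. The letters $c,C$ denote positive constants and $L,L'$ denote powers of $\log N$. They depend only on $c_0$ and $\gamma$, and may change between lines. The condition $\Delta\le1$ implies $\ell=o(N)$.

Probabilities refer to the joint law of the data and a draw $z\sim p(z\mid y)$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\gamma$ there is $L$ such that $|A|\le LB$ with probability at least $1-N^{-\gamma}$, uniformly in the indices involved. Such bounds survive unions over $N^C$ indices.

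We use two standard inequalities, valid for $q\ge2$.

- A $c$-strongly log-concave law, and each of its exponential tilts, satisfies $\|f-Ef\|_q\le Cq^{1/2}\|\nabla f\|_q$ (Bakry, Gentil & Ledoux, 2014, Ch. 5).
- If $x\sim N(\mu,\Sigma)$ and $f$ is vector valued, then $\|f-Ef\|_q\le C(q\|\Sigma\|)^{1/2}\big\|\|\nabla f\|_F\big\|_q$ (Pisier, 1986).

With $b=h-(1-w)/h$, we have $\lambda'=-w$, $h'=1-w$ and $w'=-wb$, where $0<w<1$ and $0\le b\le h$ (Sampford, 1953). The usual Gaussian tail bounds show that $wh^2$ is bounded and that $h(t)\ge c/(1+|t|)$.

The algorithms and divergences are unaffected by rescaling $z$ or transforming $\beta$ linearly. We may therefore assume that $z\mid\beta\sim N(X\beta,\varepsilon I)$ with $\varepsilon\le1$, that $\beta\sim N(0,Q^{-1})$, and that
$$
K=\varepsilon I+XQ^{-1}X^\top,\qquad \tilde x_i\sim N(\mu_0,\Sigma),\qquad \|\mu_0\|^2+\|\Sigma\|\le C/N,\qquad \operatorname{tr}\Sigma\le C .
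$$
In particular, $\|\Sigma\|_F\le CN^{-1/2}$. This normalization is obtained as follows.

- In case (a), take $\varepsilon=1$ and $Q=\{I+n\nu^2E(\tilde x_i\tilde x_i^\top)\}^{-1}$, and multiply the predictors by $\nu Q^{1/2}$. Afterwards $Q+nE(x_ix_i^\top)=I$.
- In case (b), take $Q=I$ and multiply the predictors by $\nu\varepsilon^{1/2}$. Take $\varepsilon=1$ if $\max(n/p,p\nu^2)\le c_0$. Otherwise the original design satisfies $XX^\top\succeq cpI$ with probability $1-e^{-cp}$ (Davidson & Szarek, 2001), and we take $\varepsilon=(1+cp\nu^2)^{-1}$. Then $\varepsilon+(p-n)\lambda_{\min}(\Sigma)\ge c$.

**Lemma S1.** *There is a constant $\delta>0$ such that, for every $\gamma$, the following hold with probability at least $1-N^{-\gamma}$: $K\succeq I$, $\max_iK_{ii}\le\log^2N$, $\|X\|\le C$, and*
$$
\beta^\top Q\beta+\sum_{i\notin J}\min(x_i^\top\beta,0)^2\ge c\|\beta\|^2\qquad\text{for all }\beta\text{ and all }|J|\le\delta N.\tag{S1}
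$$

*Proof.* The first three claims follow from the normalization and Gaussian norm bounds, since $K_{ii}$ has bounded mean and an exponential tail. Inequality (S1) is trivial when $Q=I$.

In case (a) we use the small-ball argument of Mendelson (2015); see Chak, Rico & Zanella (2026) for a related use in probit models. It suffices to treat $T=\{\beta:\|\beta\|=1,\ \beta^\top Q\beta\le c_1^2\}$ for a small $c_1$. On $T$ we have $nE(x_i^\top\beta)^2\ge3/4$. Gaussian anti-concentration and Assumption 2(a) then give $\operatorname{pr}(n^{1/2}x_i^\top\beta\le-2c_2)\ge1/(2c_0)$, for some $c_2$ depending only on $c_0$.

Let $\psi$ equal one below $-2c_2$, zero above $-c_2$, and be linear in between. By symmetrization and contraction,
$$
E\sup_T\Big|n^{-1}\sum_i\psi(n^{1/2}x_i^\top\beta)-E\psi\Big|\le\frac{4c_1}{c_2}\{E(x_i^\top Q^{-1}x_i)\}^{1/2}\le\frac1{8c_0}
$$
when $c_1$ is small. By the bounded differences inequality, with probability $1-e^{-cn}$ every $\beta\in T$ has at least $n/(4c_0)$ units with $n^{1/2}x_i^\top\beta\le-c_2$. Take $\delta=1/(8c_0)$. ∎

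We work on this event from now on.

A *configuration* is a pair $\mathcal C=(R,F)$ that omits $O(\ell)$ units. It defines the exact law of $(\beta,z_P)$ given $z_R$ and $z_F>0$. Let $m$ and $\Xi$ be the mean and covariance of $\beta$ under this law, and let $\bar z^*$ be the mean of $z_P$. Put
$$
\Lambda=K_P^{-1},\qquad g^*=\Lambda\bar z^*,\qquad \bar u=\varepsilon+\operatorname{tr}(\Sigma\Xi),
$$
so that $m=Q^{-1}X_P^\top g^*$. For $j\in F$, integration by parts shows that $g_j^*$ is the density of $z_j$ at zero and that
$$
E\{(\Lambda z_P)_j\psi(z_P)\}=E(\partial_j\psi)+g_j^*E(\psi\mid z_j=0).\tag{S2}
$$

A superscript $(j)$ refers to the configuration $\mathcal C\setminus j$, which equals $\mathcal C$ if $j\notin P$. The *cavity density* $f_j$ is the predictive density of $z_j$ under $\mathcal C\setminus j$. Its mean and variance are
$$
a_j=x_j^\top m^{(j)},\qquad \tau_j^{*2}=\varepsilon+x_j^\top\Xi^{(j)}x_j .
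$$
For $j\in F$, the law of $z_j$ under $\mathcal C$ is $f_j$ restricted to $(0,\infty)$. The density $f_j$ is a mixture of Gaussians with common variance at least one. Together with Prékopa's theorem, this gives
$$
1/K_{jj}\le-(\log f_j)''\le1,\qquad 1\le\tau_j^{*2}\le K_{jj}.\tag{S3}
$$

**Lemma S2.** *For every positive $z_R$,*
$$
E(z_P^\top\Lambda z_P)+\|\bar z^*\|^2+\|m\|^2\le C(n+\|z_R\|^2).
$$
*For any solution of (3), $\|\bar z\|^2+\|Q^{-1}X_P^\top g\|^2$ obeys the same bound. Moreover, $\|z\|^2\le CN$ except with probability $e^{-N}$.*

*Proof.* We have $\xi^\top\Lambda\xi=\min_\beta\{\|\xi-X_P\beta\|^2/\varepsilon+\beta^\top Q\beta\}$, attained at $Q^{-1}X_P^\top\Lambda\xi$. Hence (S1) gives
$$
\|\xi\|^2+\|Q^{-1}X_P^\top\Lambda\xi\|^2\le C\xi^\top\Lambda\xi\qquad\text{for all }\xi\ge0.\tag{S4}
$$
By (S2), $E(z_P^\top\Lambda z_P)=|F|+z_R^\top g_R^*$. Since $\Lambda\preceq I$, also $\|g^*\|^2\le E(z_P^\top\Lambda z_P)$. The expectation is therefore at most $2n+\|z_R\|^2$, and (S4) applies. For a solution of (3), argue in the same way from $\bar z^\top\Lambda\bar z=\sum_Fw(t_j)+z_R^\top g_R$. Finally, $z^\top K^{-1}z\sim\chi_n^2$ under the posterior, because the orthant is a cone. ∎

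We also assume $\|z\|^2\le CN$ from now on. Call a quantity *$j$-free* if it is a function of $(x_l,z_l)_{l\ne j}$.

**Lemma S3.** *Consider a bound $A\prec B$ involving only $x_j$ and $j$-free quantities. To prove it, it suffices to do so with the $j$-free quantities fixed and $x_j\sim N(\pm\mu_0,\Sigma)$.*

*Proof.* The law of the signed row $x_j$ is dominated by the measure $N(\mu_0,\Sigma)+N(-\mu_0,\Sigma)$. Let $\pi_j$ be the predictive probability of $y_j$ given the other responses. The posterior density of $z_{-j}$ is at most $1/\pi_j$ times its posterior density without unit $j$, and the latter does not involve $x_j$.

Conditioning on $z_{-j}$ and applying Jensen's inequality gives $\log\pi_j\ge-C(1+a_j^2+K_{jj})$. Here $a_j=x_j^\top m^{(j)}$, where $m^{(j)}$ is independent of $x_j$ and $\|m^{(j)}\|^2\le CN$. Hence, for each $\gamma$, there is $C'$ such that $\pi_j\ge N^{-C'}$ except with probability $N^{-\gamma}$. An event of Gaussian probability $N^{-\gamma-C'}$ therefore has actual probability at most $3N^{-\gamma}$. ∎

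In particular, for a $j$-free vector $\xi$ and a $j$-free matrix $M$,
$$
x_j^\top\xi\prec N^{-1/2}\|\xi\|,\qquad x_j^\top Mx_j-\operatorname{tr}(\Sigma M)\prec\min\big(\|M\|_F/N,\ \|M\|/N^{1/2}\big).\tag{S5}
$$
By a union bound over a grid, (S5) holds uniformly over $N^C$-Lipschitz, $j$-free families with one or two parameters in $[1/L,L]$, up to an additive $N^{-10}$. Those parameters may then depend on $x_j$.

### A.2 Cavity densities are Gaussian to order $1/N$

Fix a $c$-strongly log-concave law for $\beta$, with covariance $\Xi$. Let $\zeta$ be the centred version of $\beta$, and let $\langle\cdot\rangle$ denote expectation over $\zeta$. Let $x\sim N(\pm\mu_0,\Sigma)$.

For a complex matrix $S$ with $\|S\|\le L$ and real part $S_0$, put $\xi=Sx$ and $\Theta=\exp\{\operatorname{tr}(\Xi S_0\Sigma S_0^\top)/2\}$. Define
$$
D_0=\langle e^{\xi^\top\zeta}\rangle-e^{\xi^\top\Xi\xi/2},\qquad D_1=\nabla_\xi D_0,\qquad D_2=\big\langle\{\zeta^\top\Sigma\zeta-\operatorname{tr}(\Sigma\Xi)\}e^{\xi^\top\zeta}\big\rangle .
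$$
Write $D\lesssim\epsilon$ if the $L^q$ norm of $D$ over $x$ is at most $L'\Theta\epsilon$ for all $q$ up to any fixed power of $\log N$. Matrices are measured in Frobenius norm.

**Lemma S4.** *We have $D_0,D_2\lesssim N^{-1}$ and $D_1\lesssim N^{-1/2}$. If $S=\alpha I$ and $\|B\|\le1$, then also $x^\top BD_1\lesssim N^{-1}$.*

*Proof.* Take the sign of $\mu_0$ to be positive. Then $E_xe^{\xi^\top\zeta}=e^{G(\zeta)}$, where
$$
G(\zeta)=\zeta^\top S\mu_0+\zeta^\top S\Sigma S^\top\zeta/2 .
$$
Its mean $\bar G$ satisfies $|e^{\bar G}|\le\Theta$. By the moment inequalities of §A.1, both $G-\bar G$ and $\xi^\top\Xi\xi/2-\bar G$ have $L^r$ norm at most $rL'N^{-1/2}$ for every $r\ge2$. The second has mean $O(L'/N)$.

*Sizes.* The same bound holds for $G(\zeta_1+\dots+\zeta_q)-q\bar G$, where the $\zeta_i$ are independent copies of $\zeta$. Applying it with $S_0$ in place of $S$, and writing $\xi_0=S_0x$, gives
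$$
E_x\langle e^{\xi_0^\top\zeta}\rangle^q=\langle e^{G(\zeta_1+\dots+\zeta_q)}\rangle\le2\Theta^q .
$$
This also applies when $\zeta\sim N(0,\Xi)$, so $D_0\lesssim1$.

Let $e$ be a unit vector and let $\|M\|_F=1$. Under the tilt by $\xi_0$, the variables $e^\top\zeta$ and $\zeta^\top M\zeta-\operatorname{tr}(M\Xi)$ have $L^2$ norm at most $C(1+\|\xi_0\|)^2$. Indeed, their variances are bounded by the Poincaré inequality, and their means are bounded by integrating the derivative along the tilt. The Cauchy–Schwarz inequality now gives
$$
\langle\zeta e^{\xi^\top\zeta}\rangle\lesssim1,\qquad\langle(\zeta\zeta^\top-\Xi)e^{\xi^\top\zeta}\rangle\lesssim1,\qquad\nabla_\xi D_2\lesssim\|\Sigma\|_F .
$$

*Means.* Put $W=\langle(\zeta-\Xi\xi)e^{\xi^\top\zeta}\rangle$. A second-order Taylor expansion about $\bar G$ gives $E_xD_0\lesssim N^{-1}$. Also,
$$
E_xW=(I-\Xi S\Sigma S^\top)\langle\zeta(e^G-e^{\bar G})\rangle-\Xi S\mu_0\langle e^G\rangle\lesssim N^{-1/2},
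$$
$$
E_xD_2=\big\langle\{\zeta^\top\Sigma\zeta-\operatorname{tr}(\Sigma\Xi)\}(e^G-e^{\bar G})\big\rangle\lesssim N^{-1}.
$$

*Fluctuations.* We have
$$
\nabla_\xi W=\langle(\zeta\zeta^\top-\Xi)e^{\xi^\top\zeta}\rangle-\Xi\xi\langle\zeta e^{\xi^\top\zeta}\rangle^\top\lesssim1,\qquad D_1=W+\Xi\xi D_0 .
$$
Pisier's inequality gives $W\lesssim N^{-1/2}$ and $D_2\lesssim N^{-1}$. It also shows that $D_0\lesssim\epsilon$ implies $D_0\lesssim N^{-1}+N^{-1/2}\epsilon$. Two applications give $D_0\lesssim N^{-1}$, and hence $D_1\lesssim N^{-1/2}$.

Finally, $x^\top BD_1$ is the derivative at $\eta=0$ of $D_0$ evaluated at $S=\alpha I+\eta B^\top$. On the circle $|\eta|=1/L$, the factor $\Theta$ changes by at most a constant multiple. Cauchy's formula gives the last claim. ∎

**Lemma S5.** *For any configuration and unit $j$, let $\zeta=\beta-m^{(j)}$ under $\mathcal C\setminus j$, and put*
$$
\rho_j(z)=E(\zeta\mid z_j=z)-\Xi^{(j)}x_j(z-a_j)/\tau_j^{*2}.
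$$
*Then $a_j\prec1$ and $\tau_j^{*2}-\bar u^{(j)}\prec N^{-1/2}$. Moreover, for any $L$ and any $j$-free $B$ with $\|B\|\le1$, uniformly in $|z|\le L$,*
$$
\frac{f_j(z)}{\phi_1(z-a_j;\tau_j^{*2})}-1\prec N^{-1},\qquad\|\rho_j(z)\|\prec N^{-1/2},\qquad x_j^\top B\rho_j(z)\prec N^{-1},
$$
$$
E(\zeta^\top\Sigma\zeta\mid z_j=z)-\operatorname{tr}(\Sigma\Xi^{(j)})\prec N^{-1}.
$$

*Proof.* We may take $j\notin P$. Suppose first that the law of $\beta$ is $c$-strongly log-concave, as it is when $Q=I$. Then $\|\Xi\|\le C$, and the first two claims follow from (S5) and Lemma S2.

Let $\psi$ be one of $1$, $\zeta$, $x_j^\top B\zeta$ and $\zeta^\top\Sigma\zeta-\operatorname{tr}(\Sigma\Xi)$. Fourier inversion along the line $\alpha=\theta+\mathrm i\vartheta$ gives
$$
f_j(z)E(\psi\mid z_j=z)=\frac1{2\pi}\int\langle\psi\,e^{\alpha x_j^\top\zeta}\rangle\,e^{\varepsilon\alpha^2/2-\alpha(z-a_j)}\,d\vartheta .
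$$
Choose $\theta$ to be the integer nearest to $(z-a_j)/\tau_j^{*2}$. Only polylogarithmically many values occur, and
$$
\Theta\,e^{\varepsilon\theta^2/2-\theta(z-a_j)}=e^{\bar u\theta^2/2-\theta(z-a_j)}\le C\phi_1(z-a_j;\tau_j^{*2}).
$$
The Gaussian terms subtracted in $D_0$ and $D_1$ invert to the main terms in the statement. On $|\vartheta|\le L'$, the errors have the required size by Lemmas S3–S4 and the inequalities of Minkowski and Markov.

For larger $|\vartheta|$, condition on $\beta$ if $\varepsilon=1$, and on $z_P$ otherwise. The pair $(\beta,z_j)$ is then Gaussian, and $z_j$ has variance at least one. Hence the integrand and its Gaussian counterpart are at most $C(1+|\alpha|)^2e^{C(1+\theta^2)-\vartheta^2/2}$. Their integrals are negligible when $L'$ is large enough.

It remains to treat case (a), where $\varepsilon=1$. The negative log density of $\beta$ has Hessian
$$
Q+\sum_{l\in R}x_lx_l^\top+\sum_{l\in F}w(x_l^\top\beta)x_lx_l^\top .
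$$
Fix $r_0=CN^{1/2}$. By (S1), this Hessian is at least $cI$ wherever $\|X_P\beta\|\le2r_0$. Add the convex penalty $(\|X_P\beta\|-r_0)_+^2$, whose Hessian is at least $X_P^\top X_P$ elsewhere. The penalized law is $j$-free and $c$-strongly log-concave, so the lemma holds for it.

We now compare the two laws. The vector $\Lambda^{1/2}z_P$ is 1-strongly log-concave on its support, and $X_P\beta\mid z_P\sim N\{(I-\Lambda)z_P,I-\Lambda\}$. By Lemma S2 and (S4), the penalty vanishes except with probability $e^{-N}$, if the constant in $r_0$ is large. The density ratio of the two laws is thus within $Ce^{-N/2}$ of one in $L^2$.

The original law has Poincaré constant at most $\|Q^{-1}\|\le CN$. Consequently $m$, $\Xi$ and $f_j(z)E(\psi\mid z_j=z)$ change by at most $e^{-cN}$, in Euclidean or Frobenius norm. This is negligible, because $\phi_1(z-a_j;\tau_j^{*2})\ge e^{-L'}$. ∎

### A.3 Proof of Proposition 1 and analysis of the mean equations

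**Proof of Proposition 1.** System (3) is the stationarity condition, over $\bar z_F>0$, for $\bar z^\top\Lambda\bar z/2+\sum_F\psi_j(\bar z_j)$, where $\psi_j'(\xi)=-\lambda\{h^{-1}(\xi/\tau_j)\}/\tau_j$. This derivative increases from $-\infty$ to $0$. The objective is therefore strongly convex and has an interior minimizer. Smoothness follows from the implicit function theorem. ∎

Encode the variances $v_j$ by *weights*: $\omega_j=1/(1+v_j)$ on $P$ and $\omega_j=0$ elsewhere. For $\omega\in[0,1]^n$, $\Omega=\operatorname{diag}(\omega)$ and $Z=XQ^{-1}$, define
$$
U=\{I+(K-I)\Omega\}^{-1},\qquad A=\Omega U,\qquad Y=UZ,\qquad V=Q^{-1}-Z^\top AZ .
$$
The rows of $U$ and $Y$ indexed by $P$ are unchanged if all matrices are restricted to $P$. On $P$ we have $A=\{K_P+\operatorname{diag}(v)\}^{-1}\preceq\Omega$. Woodbury's identity gives
$$
V^{-1}=Q+\sum_{j\in P}\frac{x_jx_j^\top}{\varepsilon+v_j}.
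$$

Let $V_{-j}$ be $V$ with $\omega_j$ set to zero, and let $\Gamma_j=\varepsilon+x_j^\top V_{-j}x_j$. This agrees with (4) for $j\notin P$, and $\Gamma_j\ge1$. Write $Y_j$ for the $j$th row of $Y$, viewed as a column. For a second weight vector $\omega^\circ$, the resolvent identity and block inversion give
$$
V-V^\circ=-Y^\top(\Omega-\Omega^\circ)Y^\circ,\qquad Y_j=\frac{V_{-j}x_j}{1+(\Gamma_j-1)\omega_j}.\tag{S6}
$$

Call scales *admissible* if $1/4\le\tau_j^2\le4\log^2N$. Call weights *admissible* if $\omega_j\ge(\log N)^{-3}$ for all but $\delta N$ units. Admissible scales and any $t$ with $\sum_j(t_j)_+^2\le CN$ give admissible weights, even after $o(N)$ further weights are set to zero. By Lemma S2 and $h(t)\ge t_+$, this applies to the solutions of (3).

**Lemma S6.** *For admissible weights, the operator norms of $U$, $UK$, $Y$ and $V$ are at most $L$, and $\|V-V^\circ\|_F\le L\|\omega-\omega^\circ\|$. If $\omega^\circ$ is $j$-free and $\omega_j^\circ=0$, then, simultaneously for all admissible $\omega$ with $\omega_j=0$,*
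$$
\|(V-V^\circ)x_j\|\prec N^{-1/2}\|\omega-\omega^\circ\|.\tag{S7}
$$

*Proof.* By (S1), $\|V\|\le L$. If $\varepsilon=1$, then $Y=XV$, $U=I-YX^\top\Omega$ and $UK=U+YX^\top$. If $Q=I$, then $\|K\|\le C$ and $U=I-(K-I)A$. This proves the norm bounds, and (S6) gives the Frobenius bound. For $l\ne j$, the vector $Y_l^\circ$ is $j$-free, so $Y_l^{\circ\top}x_j\prec N^{-1/2}$. Now (S6) gives (S7). ∎

Write $\omega(\tau)$ and $m(\tau)=Q^{-1}X_P^\top g$ for the weights and mean given by the solution of (3).

**Lemma S7.** *Let the scales be admissible.*

*(i) Suppose that $g_j'=\lambda(t_j')/\tau_j$ on $F$, that $\sum_j(t_j')_+^2\le CN$, and that*
$$
K_Pg'-\bar z'=e+X_PQ^{-1}f,
$$
*where $\bar z'$ is computed from $t'$ as in (3). Then the weights $\omega'$ computed from $t'$ satisfy $\|\omega'-\omega(\tau)\|\le L(\|e\|+\|f\|)$. If $f=0$, then also $\|Q^{-1}X_P^\top g'-m(\tau)\|\le L\|e\|$.*

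*(ii) The Jacobian of $\{w(t_j)\}_{j\in F}$ with respect to $\log\tau$ is positive semidefinite, with norm at most $L$. The maps $\omega(\tau)$ and $m(\tau)$ are $L$-Lipschitz.*

*Proof.* (i) Average $w$ between $t_j$ and $t_j'$, and let $\bar\omega$ be the resulting weights. They are admissible. Put $\xi=(g'-g)-(\bar z'-\bar z)$. Then
$$
g'-g=\bar\Omega\xi,\qquad\bar z'-\bar z=-(I-\bar\Omega)\xi,\qquad|t_j'-t_j|\le L|\xi_j| .
$$
Subtracting (3) gives $\xi=\bar Ue+\bar Yf$. When $f=0$, the two means differ by $\bar Y^\top\bar\Omega e$. Lemma S6 concludes.

(ii) Let $T$ be diagonal, with entries $\tau_jb(t_j)$ on $F$ and zero on $R$. Differentiating (3) gives $d\bar z=-\operatorname{diag}(v)\,dg+T\,d\log\tau$, and hence $dg=AT\,d\log\tau$. Since $dw=b\,d\lambda$,
$$
dw=\{TAT+\operatorname{diag}(b\lambda)\}\,d\log\tau,\qquad dm=Y^\top\Omega T\,d\log\tau .
$$
The claims follow from $0\preceq A\preceq\Omega$, $\omega_j\le4w(t_j)$, $wb^2\le C$ and $0\le b\lambda\le1$. ∎

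We now compare (3) with the exact moments. For $j\in F$, define $t_j^*$ by $\lambda(t_j^*)=\tau_j^*g_j^*$. Let $\omega^*$ be the weights computed from $(t^*,\tau^*)$.

**Lemma S8.** *For every configuration, the following hold.*

*(i) For $j\in F$, both $\bar z_j^*-\tau_j^*h(t_j^*)$ and $\operatorname{var}(z_j)-\tau_j^{*2}\{1-w(t_j^*)\}$ are $O_\prec(N^{-1})$. Moreover,*
$$
\|\omega(\tau^*)-\omega^*\|+\|m(\tau^*)-m\|\prec n^{1/2}/N .
$$

*(ii) For every $j$, we have $\bar u-\bar u^{(j)}\prec N^{-1}$ and $\tau_j^{*2}-\bar u\prec N^{-1/2}$.*

*(iii) Deleting a set $J$ of $O(\ell)$ units changes $\omega^*$ by $O_\prec(|J|^{1/2})$ in Euclidean norm.*

*Proof.* By (S3) and $a_j\prec1$, the restriction of $f_j$ to $(0,\infty)$ has a sub-Gaussian tail on a polylogarithmic scale. Lemma S5 may therefore be integrated over $z>0$, the contribution of $z>L$ being negligible by the Cauchy–Schwarz inequality when $L$ is large enough. Applied to the full posterior, the same observation gives $z_j\prec1$.

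(i) We obtain $\tau_j^*g_j^*=\lambda(a_j/\tau_j^*)\{1+O_\prec(N^{-1})\}$. Since $(\log\lambda)'=-h$, it follows that $t_j^*-a_j/\tau_j^*\prec N^{-1}$. This gives the two moment estimates. Now apply Lemma S7(i) to $(g^*,t^*)$, with $f=0$.

(ii) Under $\mathcal C$, with $\zeta=\beta-m^{(j)}$,
$$
\bar u-\bar u^{(j)}=E(\zeta^\top\Sigma\zeta)-\operatorname{tr}(\Sigma\Xi^{(j)})-\|\Sigma^{1/2}E\zeta\|^2 .
$$
This is $O_\prec(N^{-1})$ by Lemma S5, evaluated at $z_j$ if $j\in R$ and integrated if $j\in F$. The second claim follows.

(iii) We have $g_j^*\prec1$ for all $j\in P$. For $j\in R$, this follows from $g_j^*=-(\log f_j)'(z_j)$ and (S3). The restriction of $(g^*,t^*)$ to $\mathcal C\setminus J$ satisfies the hypotheses of Lemma S7(i), with scales $\tau^*$, with $\|e\|\prec1$ and with $f=-X_J^\top g_J^*$. By (ii), the exact scales of the two configurations differ in norm by $O_\prec\{n^{1/2}(N^{-1/2}+|J|/N)\}$. Lemma S7(ii) and part (i) finish the proof. ∎

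**Lemma S9.** *For every configuration, $\|\Xi-V(\omega^*)\|_F\prec1$ and $\operatorname{tr}[\Sigma\{\Xi-V(\omega^*)\}]\prec N^{-1}$.*

*Proof.* Work on $P$, with weights $\omega^*$. Put $A^*=\Lambda-\Lambda\operatorname{cov}(z_P)\Lambda$. Conditioning on $z_P$ gives
$$
\Xi=Q^{-1}-Z^\top A^*Z,\qquad\operatorname{cov}(\beta,z_P)=Z^\top(I-A^*K_P).
$$
Apply (S2) with $\psi=E(\beta\mid z_P)-m$. It shows that, for $j\in F$, column $j$ of $Z^\top A^*$ is $g_j^*\{m-E(\beta\mid z_j=0)\}$. Therefore $\Xi-V=HY$, where $H=Z^\top(A-A^*)U^{-1}$ has zero columns on $R$ and, on $F$, the columns
$$
H_j=\omega_j^*\operatorname{cov}(\beta,z_j)-(1-\omega_j^*)g_j^*\{m-E(\beta\mid z_j=0)\}.
$$

Insert the expansion of $E(\beta\mid z_j)$ from Lemma S5. The coefficient of $\Xi^{(j)}x_j/\tau_j^{*2}$ is
$$
\omega_j^*\operatorname{var}(z_j)-(1-\omega_j^*)g_j^*\bar z_j^*,
$$
which is $O_\prec(N^{-1})$ by Lemma S8(i) and the definition of $\omega_j^*$. The remaining terms are $\omega_j^*\operatorname{cov}\{\rho_j(z_j),z_j\}$ and $-(1-\omega_j^*)g_j^*\{E\rho_j(z_j)-\rho_j(0)\}$. Hence
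$$
\|H_j\|\prec N^{-1/2},\qquad x_j^\top BH_j\prec\|B\|/N\quad\text{for every $j$-free }B .
$$
The Frobenius bound follows.

The trace equals $\sum_jY_j^\top\Sigma H_j$. Let $V^\circ=V(\omega^{*(j)})$, which is $j$-free. By Lemma S8(iii) and (S7), $\|(V_{-j}-V^\circ)x_j\|\prec N^{-1/2}$. Thus (S6) gives
$$
|Y_j^\top\Sigma H_j|\le|x_j^\top V^\circ\Sigma H_j|+O_\prec(N^{-2})\prec N^{-2}.
$$
Summing over $j$ completes the proof. ∎

### A.4 Accuracy of Algorithms 1 and 2

For $u\in[1/2,2\log^2N]$, solve (3) with the scales $\tau_j^2=u\tau_j^{*2}/\bar u$. Denote the resulting weights and matrix by $\omega(u)$ and $V(u)$, and put $\Psi(u)=\varepsilon+\operatorname{tr}\{\Sigma V(u)\}$. The next lemma shows that the equation for the level has no spurious roots.

**Lemma S10.** *Uniformly in $u$, we have $|u-\bar u|\prec|\Psi(u)-u|+N^{-1}$.*

*Proof.* By Lemmas S8(i) and S9, $\Psi(\bar u)-\bar u\prec N^{-1}$.

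Write $w_j=w(t_j)$ and $\chi_j=x_j^\top V_{-j}\Sigma V_{-j}x_j$, and let a dot denote $d/d\log u$. Since $\omega_j=w_j/\{w_j+\tau_j^2(1-w_j)\}$, the identities (S6) give
$$
\dot\Psi=\operatorname{tr}\{\Sigma Y^\top\Omega(I-\Omega)Y\}-\sum_{j\in F}\frac{\chi_j\tau_j^2}{\{\tau_j^2(1-w_j)+\Gamma_jw_j\}^2}\,\dot w_j.\tag{S8}
$$

*The first term.* Direct multiplication gives
$$
V-VQV=Y^\top\Omega(I-\Omega)Y+\varepsilon Z^\top A^2Z .
$$
The first term of (S8) is therefore at most $\Psi-\varepsilon-\operatorname{tr}(\Sigma VQV)$, which is at most $\Psi-c$. The last step is immediate when $\varepsilon=1$. Otherwise $Q=I$ and $V$ is the identity on $\ker X$, so it follows from $\varepsilon+(p-n)\lambda_{\min}(\Sigma)\ge c$.

*The second term.* For $j\in F$, let $\omega^\circ$ and $m^\circ$ come from the solution of (3) in $\mathcal C\setminus j$ with all squared scales equal to $u$. These are $j$-free. Extend that solution to $\mathcal C$ by setting $t_j=0$ and $g_j=\lambda(0)u^{-1/2}$.

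The extension satisfies Lemma S7(i) with $f=g_jx_j$ and $\|e\|\le|x_j^\top m^\circ|+L\prec1$. The constant scales are within $O_\prec(1)$ of the actual ones in Euclidean norm, so $\|\omega(u)-\omega^\circ\|\prec1$. Lemma S6 and (S5) now yield
$$
\Gamma_j-\Psi\prec N^{-1/2},\qquad\chi_j-\chi\prec N^{-3/2},\qquad\text{where }0\le\chi=\operatorname{tr}(\Sigma V\Sigma V)\prec N^{-1}.
$$
The coefficient of $\dot w_j$ in (S8) is thus $\chi/u+O_\prec\{N^{-1}(|\Psi-u|+N^{-1/2})\}$. By Lemma S7(ii), $\sum_j\dot w_j\ge0$ and $\sum_j|\dot w_j|\prec n$.

*Conclusion.* Combining the two terms,
$$
\frac{d(\Psi-u)}{d\log u}\le-c+O_\prec(|\Psi-u|+N^{-1/2}).
$$
Hence the derivative is at most $-c/2$ wherever $|\Psi-u|\le1/L$, for a suitable $L$. As $u$ moves away from $\bar u$, the function $\Psi-u$ moves through this band at least linearly in $\log u$, and cannot re-enter it. It follows that
$$
|\Psi(u)-u|\ge\min\{1/L,\ c|\log(u/\bar u)|/2\}-|\Psi(\bar u)-\bar u| .
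$$
Since $u$ has polylogarithmic range, this proves the lemma. ∎

**Lemma S11.** *Run Algorithm 1 with target $i$ and a profile $r\in[1/2,2]^F$. Let $\eta$ be the Euclidean distance between $r$ and $(\tau_j^{*2}/\tau_i^{*2})_{j\in F}$. Simultaneously for all such $r$, the resulting level $s$, weights $\hat\omega$ and mean $\hat m$ satisfy*
$$
s-\tau_i^{*2}\prec N^{-1/2}\eta+N^{-1},\qquad\|\hat\omega-\omega^*\|+\|\hat m-m\|\prec\eta+n^{1/2}/N .
$$

*Proof.* Put $u=s\bar u/\tau_i^{*2}$. By Lemma S7(ii), $\|\hat\omega-\omega(u)\|\prec\eta$. The family $\omega(\cdot)$ is $i$-free, so the stopping rule and (S7) give
$$
s-\tau_i^{*2}=x_i^\top\{V(u)-\Xi\}x_i+O_\prec(N^{-1/2}\eta+N^{-1}).
$$
By Lemmas S6–S9, $\|V(u)-\Xi\|_F\prec1+n^{1/2}|u-\bar u|$. By (S5), the quadratic form therefore equals
$$
\Psi(u)-\bar u+O_\prec(N^{-1}+N^{-1/2}|u-\bar u|).
$$
The left side equals $(u-\bar u)\{1+O_\prec(N^{-1/2})\}$. Hence
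$$
\Psi(u)-u\prec N^{-1}+N^{-1/2}(\eta+|u-\bar u|).
$$
Lemma S10 gives $|u-\bar u|\prec N^{-1/2}\eta+N^{-1}$. The claims follow from Lemmas S7(ii) and S8(i). ∎

**Lemma S12.** *At step $k$ of Algorithm 2, consider the configuration $(\{1,\dots,k-1\},\{k+1,\dots,n\})$. Then $r_j-1\prec N^{-1/2}$ and $\sigma_k^2-\tau_k^{*2}\prec\ell^{1/2}/N$. Moreover,*
$$
\mu_k-a_k\prec\ell^{1/2}/N\quad(k\ge2),\qquad\mu_1-a_1\prec(n\ell)^{1/2}/N .
$$

*Proof.* Let $B$ be the block containing $k$. Let $V_G$ and $\Gamma_j^G$ come from the pilot fit for block $G$. That fit uses the constant profile, for which $\eta\prec1$ by Lemma S8(ii).

For $j\in G$ with $j\ge k$, the pilot configuration is obtained from $\mathcal C\setminus j$ by deleting at most $2\ell+1$ units. Lemmas S8(iii), S9 and S11 therefore give
$$
\|V_G-\Xi^{(j)}\|_F+\|V_G-\Xi\|_F\prec\ell^{1/2},\qquad e_G:=\operatorname{tr}\{\Sigma(V_G-\Xi)\}\prec(\ell/N)^{1/2}.
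$$
The matrix $V_G$ is $j$-free for $j\in G\setminus\{1\}$. It depends on unit 1 only through the scalar level. Apply (S5) to $V_G-\Xi^{(j)}$ and to $V_G-V_B$, and use Lemma S8(ii). This gives
$$
\Gamma_j^G=\tau_j^{*2}+e_G+O_\prec(\ell^{1/2}/N),\qquad\Gamma_1^G=u_0+e_G+O_\prec(\ell^{1/2}/N),
$$
where $u_0=\Gamma_1^B-e_B=\bar u+O_\prec(N^{-1/2})$ does not depend on $G$.

The bias $e_G$ cancels in the difference of these two expressions. Since $\tau_j^{*2}-u_0\prec N^{-1/2}$,
$$
\kappa_j=1+\frac{\Gamma_j^G-\Gamma_1^G}{\Gamma_1^G}=\frac{\tau_j^{*2}}{u_0}+O_\prec(\ell^{1/2}/N).
$$
Thus $r_j-1\prec N^{-1/2}$, and Lemma S11 applies at step $k$ with $\eta\prec(n\ell)^{1/2}/N$. This proves the claim about $\sigma_k^2$ and gives $\|\hat m-m\|\prec(n\ell)^{1/2}/N$.

Now $\hat a_k-a_k=x_k^\top(\hat m-m)$, which settles $k=1$. For $k\ge2$, the ratios $(\kappa_j)_{j>k}$ are $k$-free, because every pilot omits $B$. Hence $\hat m$ depends on $x_k$ only through the scalar $s/\kappa_k$, and (S5) gains a factor $N^{-1/2}$. The clipping is inactive because $a_k\prec1$. ∎

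### A.5 Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The exact conditional $p_k=p(z_k\mid z_{<k},y)$ is the cavity density $f_k$ restricted to $(0,\infty)$. Take $L\ge\log^2N$. By (S3) and $1\le\sigma_k^2\le K_{kk}$, the second derivatives of $\log p_k$ and $\log q_k$ lie in $[-1,-1/L]$. Hence, for every positive $z_{<k}$,
$$
|\log p_k(z_k)|+|\log q_k(z_k)|\le C(L+|a_k|+|\mu_k|+z_k)^2.\tag{S9}
$$

Put $\eta_1=L'(n\ell)^{1/2}/N$ and $\eta_k=L'\ell^{1/2}/N$ for $k\ge2$. Call step $k$ *good* if $\|z_{<k}\|^2\le CN$, its profile lies in $[1/2,2]$, and
$$
|a_k|+|\mu_k|\le L,\qquad\sup_{0\le z_k\le L^2}|\log(p_k/q_k)|\le\eta_k .
$$
Given the data, this is a property of $z_{<k}$. When $|a_k|+|\mu_k|\le L$, both densities put mass at most $e^{-L}$ beyond $L^2$.

Fix a large $\gamma'$. By Lemmas S5 and S12, we can choose $L$, and then $L'$, so that all steps are good with probability at least $1-N^{-2\gamma'}$. By Markov's inequality, outside a set of data of probability $O(N^{-\gamma'})$, the posterior probability of a bad step is at most $N^{-\gamma'}$. Fix such data. Taking the constant in the theorem large enough, we have $\sum_k\eta_k^2\le\Delta/\log N$.

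At a good step, (S9) controls the tails, and
$$
\mathrm{KL}(p_k\|q_k)+\mathrm{KL}(q_k\|p_k)=\int(p_k-q_k)\log\frac{p_k}{q_k}\le C\eta_k^2,\qquad\int_0^{L^2}\frac{q_k^2}{p_k}\le1+C\eta_k^2.\tag{S10}
$$

Bad steps are also rare under $q$. Let $\mathcal B_k$ be the event that step $k$ is the first bad one and that $z_1,\dots,z_{k-1}\le L^2$. The Cauchy–Schwarz inequality and the second bound in (S10) give
$$
q(\mathcal B_k)^2\le p(\mathcal B_k\mid y)\prod_{l<k}(1+C\eta_l^2)\le CN^{-\gamma'}.
$$
The $q$-probability of a bad step is therefore at most $CnN^{-\gamma'/2}+ne^{-L}$.

At any step, Lemma S2, the clipping and (S9) bound both conditional divergences by $(N+\|z_{<k}\|)^C$, with an absolute exponent $C$. The moments of $\|z\|$ are polynomial in $N$, under the posterior by (S4) and under $q$ by the clipping. By the Cauchy–Schwarz inequality, bad steps contribute at most $N^{-3}$ to either divergence when $\gamma'$ is large.

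The chain rule and (S10) now bound the sum of the two divergences for $z$ by $\Delta$. Both joint laws share the conditional $p(\beta\mid z)$, so the joint divergences are the same. Marginalizing over $z$ cannot increase them. ∎

**Proof of Corollary 1.** Part (a) follows from Pinsker's inequality. For part (b), note that $\hat p/p(y)=p(z\mid y)/q(z)$. Under $q$, this ratio has mean one, and its mean absolute deviation from one is twice the total variation distance. Its logarithm has mean $-\mathrm{KL}\{q(z)\|p(z\mid y)\}$. ∎

### A.6 Proof of Theorem 2

We use the normalization of §A.1, which for computation only requires rescaling $K$. Numerical errors of size $N^{-10}$ are smaller than all the error terms above. The numerical pilot fits use the same units as the exact ones, so they remain $j$-free where required. The proof of Theorem 1 is therefore unchanged. It also shows that, with the stated probability, all steps are good under $q$, and hence that all scales encountered are admissible.

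Compute $K$ and $K^{-1}$ once. For a configuration omitting $d$ units, $\Lambda$ is a Schur complement of $K^{-1}$ and costs $O(n^2d)$.

For admissible weights, the matrix $M=\Omega+\Lambda(I-\Omega)$ has norm at most 2. Its inverse $UK_P$ has norm at most $L$, by Lemma S6. Since $A=\Omega M^{-1}\Lambda$, conjugate gradients on the normal equations evaluate each $\Gamma_i$ in $Ln^2$ operations.

To solve (3), iterate $\bar z\leftarrow\mathcal P\{(I-\Lambda)\bar z\}$ from zero. Here $\mathcal P_j$ is the constant $z_j$ for $j\in R$. For $j\in F$, it maps $\tau_jh(t)-\lambda(t)/\tau_j$ to $\tau_jh(t)$, and is evaluated by scalar bisection. The fixed point of this iteration solves (3), and $\mathcal P_j$ has slope $1-\omega_j$.

The iteration is nonexpansive, so the iterates have norm $O(N^{1/2})$ and the secant weights $\bar\omega$ are admissible. Each step multiplies the transformed error $(I-\Lambda)^{1/2}(\bar z-\bar z_\infty)$, where $\bar z_\infty$ is the fixed point, by
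$$
(I-\Lambda)^{1/2}(I-\bar\Omega)(I-\Lambda)^{1/2}.
$$
This symmetric matrix has the same eigenvalues as $I-\bar M$, so they lie in $[0,1-1/L]$. Solving (3) thus takes $Ln^2$ operations. The bisection in Algorithm 1 takes $O(\log N)$ steps, because $\Gamma_i$ is $N^C$-Lipschitz in $s$.

There are $O(n^2/\ell^2)$ pilot fits, each costing $L\ell n^2$, and $n$ further calibrations, each costing $Ln^2$. Drawing $\beta$ given $z$ costs $O(np+n^2)$ once $K^{-1}$ is available (Bhattacharya, Chakraborty & Mallick, 2016). Summing these costs proves the theorem. ∎
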